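\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Jm}{\bar J_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\title{The finite-dimensional Witsenhausen counterexample to within a factor of six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Grover, Park and Sahai proved that linear and lattice-based strategies come within a factor of $1600$ of the optimal cost of the vector Witsenhausen problem, whatever the vector length $m$, the control weight $k^2$ and the initial variance $\sigma_0^2$. For the scalar problem they proved a factor of $100$ and observed a factor of $8$ numerically. In this paper, a packing of spheres is extracted from an arbitrary control strategy, which gives a new explicit lower bound on the cost. With suitably chosen lattices, we prove a factor of $6$ for all $(m,k,\sigma_0)$, and a factor of $3.2$ for all $(k,\sigma_0)$ once $m$ is large enough. When control is cheap the gap closes. If $\ln(1/k)/m\to\infty$, then uniformly in $\sigma_0$ the optimal cost is asymptotic to $k^2$ times the least distortion of a quantizer, not necessarily a lattice, whose points are at least $4\sqrt{\ln(1/k)}$ apart.
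\end{abstract}

\section{Introduction}
Witsenhausen's counterexample~\cite{W} is a two-stage LQG problem in which the second controller does not know what the first one saw. This is enough for nonlinear strategies to beat linear ones, and Mitter and Sahai~\cite{MS} showed that quantization can do so by an unbounded factor. For general parameters the optimal cost remains unknown.

One line of research seeks precise answers for part of the parameter space of the scalar problem. Wu and Verd\'u~\cite{WV} recast it in terms of optimal transport. Lu and Li~\cite{LL} recently determined exactly when linear strategies are optimal. At the benchmark point $k=0.2$, $\sigma_0=5$, Quartz \emph{et al.}~\cite{QSDL} certify the optimal cost to within $0.01\%$ by a computer-assisted proof.

A second line seeks guarantees that hold for all parameters at once. In the limit of infinite vector length, Grover and Sahai~\cite{GS} found the optimal cost to within a proved factor of $11$, and Grover, Wagner and Sahai~\cite{GWS} obtained a factor of $1.3$ numerically. These results give no uniform guarantee at any finite length, where rare noise realizations govern the design as $k\to0$. Grover, Park and Sahai~\cite{GPS} supplied such a guarantee. Their Theorem~4 gives a factor of $100\xi^2$, where $\xi$ is the packing-covering ratio of the lattice used. This is $100$ for $m=1$, about $400$ for large $m$, and at most $1600$ in general. Their numerical evaluations give $8$ for $m=1$ and $14.75$ for $m=2$. Ajorlou and Jadbabaie~\cite{AJ} later obtained a factor of $27.8$ in one asymptotic regime of the scalar problem. We know of no improvement to the uniform factor of~\cite{GPS}.

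In this paper we lower that factor to $6$. Section~\ref{sec:not} states the problem. Section~\ref{sec:up} analyzes lattice strategies through their second moments and distance spectra. Section~\ref{sec:low} contains the new lower bound. Its starting point is that no estimator can be accurate at two states a moderate distance apart. The states at which the second controller is accurate must therefore cluster around the centers of a sphere packing, and the first controller must pay to reach them. Two-point bounds go back to Witsenhausen~\cite{W} (see also~\cite{WV}). The closest argument to ours is that of~\cite{QSDL}, which uses the errors of one estimator at several states to constrain their spacing on the line. We work in $\mathbb{R}^m$, and control the resulting packing by a Gaussian form of Blichfeldt's method~\cite{B}.

Section~\ref{sec:ratio} compares the bounds. The ratio is at most $6$ in every dimension, and at most $3.2$ in all sufficiently large ones. The arithmetic can be checked on a pocket calculator. Section~\ref{sec:cheap} shows that the reduction to packings loses nothing asymptotically when $\ln(1/k)\gg m$.

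As an illustration, take the scalar example of~\cite{GPS}, with $k=0.01$ and $\sigma_0=500$. There the optimal cost is placed between $3.170\times10^{-4}$ and $8.894\times10^{-4}$. Our Theorem~\ref{thm:pack}, with $a=7.9$ and $\theta=4/9$, raises the lower end to $4.67\times10^{-4}$.

Section~\ref{sec:disc} concludes by explaining why the remaining gap in high dimensions is tied to the sphere-packing problem.

\section{Notation and problem statement}\label{sec:not}
Following~\cite{GPS}, $W(m,k^2,\sigma_0^2)$ denotes the problem below, with $m\ge1$ and $k,\sigma_0>0$.
\begin{itemize}
\item The initial state $\X_0\sim\mathcal N(0,\sigma_0^2\mathbb I_m)$ and the noise $\mathbf Z\sim\mathcal N(0,\mathbb I_m)$ are independent.
\item The first controller moves the state to $\X_1=\X_0+\gamma_1(\X_0)$.
\item The second controller sees $\Y=\X_1+\mathbf Z$ and forms $\widehat\X_1=\gamma_2(\Y)$.
\item A strategy is a pair $\gamma=(\gamma_1,\gamma_2)$ of Borel maps. Its cost is
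\[
\bar J^{(\gamma)}=\frac{k^2}{m}\E\|\X_1-\X_0\|^2+\frac1m\E\|\X_1-\widehat\X_1\|^2 .
\]
\end{itemize}
The second term is the second-stage cost $\bar J_2^{(\gamma)}$, and $\Jm=\inf_\gamma\bar J^{(\gamma)}$. We write $f_Z$ for the density of $\mathbf Z$, $N$ for a standard scalar Gaussian variable, and $(\cdot)^+$ for the positive part.

One identity is used for both the upper and the lower bounds. If $\|\x-\x'\|=s$ and $p,p'>0$, then
\begin{equation}\label{eq:pair}
\int\frac{pf_Z(\y-\x)\,p'f_Z(\y-\x')}{pf_Z(\y-\x)+p'f_Z(\y-\x')}\,d\y
=\frac{\sqrt{pp'}}2\,e^{-s^2/8}\,\E\sech\Big(\frac{sN}2+\frac12\ln\frac p{p'}\Big).
\end{equation}
To see this, write $AB/(A+B)=\frac12\sqrt{AB}\sech(\frac12\ln\frac AB)$ and move the origin to $(\x+\x')/2$.

\section{Lattice-based quantization strategies}\label{sec:up}
\begin{definition}[Quantization and lattice strategies]
A nonempty set $\C\subset\mathbb R^m$ is \emph{$d$-separated} if distinct points of $\C$ are at least $d>0$ apart. In the \emph{quantization strategy} with codebook $\C$, the state $\X_1$ is the point of $\C$ nearest to $\X_0$, and $\widehat\X_1=\E[\X_1|\Y]$. It is a \emph{lattice strategy} if $\C$ is a translate of a full-rank lattice.
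\end{definition}

\begin{definition}[Achievable triple]
A triple $(P,S,a)$ is \emph{achievable} in dimension $m$ if, for all $k,\sigma_0$ and all $t\ge1$, some lattice strategy has cost at most
\begin{equation}\label{eq:ach}
k^2tP+\sqrt t\,e^{-(t-1)a}S .
\end{equation}
\end{definition}
The parameter $t$ records the effect of dilating the lattice by $\sqrt t$. A triple stays achievable if $P$ or $S$ is increased, or if $a$ is decreased.

\begin{theorem}\label{thm:up}
The following triples are achievable.
\begin{enumerate}
\item[(i)] For every $m$: $(P,S,a)=(4,\,0.0216,\,6)$.
\item[(ii)] For $m\ge3$ and $4m^2e^{-a}\le1/5$:
\[
P=\frac a3\Big(1+\frac6{m(m+1)}\Big),\qquad S=\sqrt{\pi a}\,\big(2(m-1)e^{-a}+32m^3e^{-2a}\big).
\]
\item[(iii)] For $m\ge3$ and $0<8a\le\alpha m$, with $p=1-\frac12\big(\frac{8a}{\alpha m}\big)^{m/2}$:
\[
P=\frac\alpha p\cdot\frac{2\pi/m}{\sin(2\pi/m)},\qquad S=\frac{\pi}{\sqrt2\,p}\Big(\frac4{e\alpha}\Big)^{m/2}.
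\]
\end{enumerate}
\end{theorem}
\emph{Remark}: The bound on the mean second moment of a random lattice used in (iii) is due to Ordentlich~\cite{O}; we include a short derivation. Discarding lattices with short vectors is the usual expurgation step (cf.~\cite{P}).

\begin{IEEEproof}
The second stage is handled by the following lemma. Its last assertion is needed only in Section~\ref{sec:cheap}.
\begin{lemma}\label{lem:mmse}
For a quantization strategy with $p_\cc=\Pr(\X_1=\cc)$,
\begin{equation}\label{eq:union}
\bar J_2^{(\gamma)}\le\frac{\sqrt{\pi/8}}m\sum_{\cc\ne\cc'}\sqrt{p_\cc p_{\cc'}}\;\|\cc-\cc'\|\,e^{-\|\cc-\cc'\|^2/8},
\end{equation}
where the sum is over ordered pairs. If the codebook is $\sqrt{8a}$-separated with $a\ge m/2+1$, then $\bar J_2^{(\gamma)}\le\frac12\sqrt{\pi a}\,e^{m/2+1-a}$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:mmse}.\end{IEEEproof}

For a lattice $\Lambda$, let $\vv$ be uniform on its Voronoi cell, and put
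\[
P(\Lambda)=\frac1m\E\|\vv\|^2,\qquad S(\Lambda)=\frac{\sqrt{\pi/8}}m\sum_{\lambda\in\Lambda\setminus\{0\}}\|\lambda\|e^{-\|\lambda\|^2/8}.
\]
For every $\x_0$ we have $\E_\vv\dist(\x_0,\Lambda+\vv)^2=mP(\Lambda)$. Hence some translate has first-stage cost at most $k^2P(\Lambda)$. Since $\sum_\cc\sqrt{p_\cc p_{\cc+\lambda}}\le1$, every translate has second-stage cost at most $S(\Lambda)$, by~\eqref{eq:union}. If $\Lambda$ is $\sqrt{8a}$-separated and $t\ge1$, then
\[
P(\sqrt t\Lambda)=tP(\Lambda),\qquad S(\sqrt t\Lambda)\le\sqrt t\,e^{-(t-1)a}S(\Lambda).
\]
So $(P(\Lambda),S(\Lambda),a)$ is achievable.

(i) For $m=1$ take $\Lambda=\sqrt{48}\,\mathbb Z$. Then $P(\Lambda)=4$ and $S(\Lambda)=2\sqrt{6\pi}\sum_{j\ge1}je^{-6j^2}<0.0216$. For general $m$, use the scalar strategy in each coordinate.

(ii) Take $\Lambda=2\sqrt a\,D_m$, where $D_m$ is the lattice of integer vectors with even coordinate sum. It is known that $mP(D_m)=\frac m{12}+\frac1{2(m+1)}$~\cite[Ch.~21]{CS}, which gives $P$. Let $n_j$ count the vectors of $D_m$ of squared length $2j$. Then $n_1=2m(m-1)$. Also $n_j\le(2m)^{2j}$, because each such vector is the endpoint of a walk of $2j$ unit steps along the axes. With $w=4m^2e^{-a}\le1/5$ we have $\sum_{j\ge2}\sqrt j\,w^j\le2w^2$, so
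\[
S(\Lambda)=\frac{\sqrt{\pi a}}m\sum_{j\ge1}n_j\sqrt j\,e^{-ja}\le\frac{\sqrt{\pi a}}m\big(n_1e^{-a}+2w^2\big)=S.
\]

(iii) Let $r^2=\alpha m$, let $V$ be the volume of a ball of radius $r$, and let $\Lambda$ be a Haar-random lattice of covolume $V$. Siegel's theorem~\cite{S} states that $\E\sum_{\lambda\ne0}g(\lambda)=V^{-1}\int g$ for measurable $g\ge0$. We apply it three times.

First, let $M$ count the points of $\Lambda+\vv$ in the centered ball $B$ of radius $s$, and put $w=(s/r)^m$. Then $\E M=w$ and
\[
\E M^2=V^{-1}\E\sum_{\lambda\in\Lambda}\mathrm{vol}\big(B\cap(B+\lambda)\big)=w+w^2.
\]
The Cauchy--Schwarz inequality gives $\Pr(M=0)\le1/(1+w)$. Therefore
\[
\E P(\Lambda)\le\frac1m\int_0^\infty\frac{2s\,ds}{1+(s/r)^m}=\alpha\,\frac{2\pi/m}{\sin(2\pi/m)} .
\]
Second, by the Stirling bound $\Gamma(x+\frac12)\le\sqrt{2\pi}(x/e)^x$,
\[
\E S(\Lambda)=\frac{\sqrt{\pi/8}}{r^m}\int_0^\infty s^me^{-s^2/8}ds
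=\frac{\sqrt\pi}2\,\Gamma\Big(\frac{m+1}2\Big)\Big(\frac8{r^2}\Big)^{m/2}
\le\frac\pi{\sqrt2}\Big(\frac4{e\alpha}\Big)^{m/2}.
\]
Third, the expected number of pairs $\pm\lambda\neq0$ shorter than $\sqrt{8a}$ is $1-p$. So $\Lambda$ is $\sqrt{8a}$-separated with probability at least $p$.

Conditioned on that event, the means of $P(\Lambda)$ and $S(\Lambda)$ are at most $P$ and $S$. Expression~\eqref{eq:ach} is linear in $(P,S)$, so for each $k$ and $t$ some lattice in the event meets it.
\end{IEEEproof}

\section{Lower bounds on the cost}\label{sec:low}
The first bound does not depend on the dimension. It is the bound of Grover, Wagner and Sahai~\cite[Corollary~1]{GWS}, with their free parameter chosen so as to give a closed form.
\begin{theorem}\label{thm:A}
For $W(m,k^2,\sigma_0^2)$,
\[
\Jm\ge J_A:=\frac{k^2}{1+k^2}\cdot\frac{\sigma_0^2}{1+\sigma_0^2}.
\]
\end{theorem}
\begin{IEEEproof}
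Fix a strategy of finite cost and write $|\mathbf V|^2=\frac1m\E\|\mathbf V\|^2$. Let $s=|\X_1|$, $e_1=|\X_1-\X_0|$ and $e_2=|\X_1-\widehat\X_1|$. We have $I(\X_0;\Y)\le\frac m2\ln(1+s^2)$. The Gaussian rate-distortion bound then gives $|\X_0-t\widehat\X_1|\ge\sigma_0/\sqrt{1+s^2}$ for every real $t$.

If $s\le\sigma_0$, take $t=1$ to get $e_1+e_2\ge\sigma_0/\sqrt{1+\sigma_0^2}$. If $s>\sigma_0$, take $t=\sigma_0^2/s^2$. Expanding the square shows that $|\X_0-t\X_1|^2=te_1^2$. Thus $|\X_0-t\widehat\X_1|\le\sqrt t\,(e_1+e_2)$, and
\[
e_1+e_2\ge s/\sqrt{1+s^2}\ge\sigma_0/\sqrt{1+\sigma_0^2}.
\]
In both cases, use $k^2e_1^2+e_2^2\ge\frac{k^2}{1+k^2}(e_1+e_2)^2$.
\end{IEEEproof}

Since $J_A<k^2$, this bound cannot see the growth of the first-stage power as $k\to0$. The next one does. Define
\[
b(a)=\frac{2ae^{-a}}{\sqrt{1+2a}},\qquad \tau(a,\theta)=\frac{e^{-a}}{2\theta\sqrt{1+2a}},
\]
\[
G_m(a,\theta,\sigma_0^2)=\frac{4a}m\left(\theta-\theta^{m/2+1}\exp\frac{2ma(1-\theta)}{(m+4)\sigma_0^2}\right).
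\]
\begin{theorem}\label{thm:pack}
For $W(m,k^2,\sigma_0^2)$, let $a\ge3$ and $\rho>0$ satisfy $k^2\rho^2\le b(a)$. Then
\begin{equation}\label{eq:pack}
\Jm\ge\frac{k^2}{1+6k^2}\;\inf_\C\frac1m\E\min\{\rho^2,\dist(\X_0,\C)^2\},
\end{equation}
where $\C$ ranges over $\sqrt{8a}$-separated sets. Consequently,
\[
\Jm\ge J_B:=\frac{k^2}{1+6k^2}\sup\big\{G_m(a,\theta,\sigma_0^2):\ a\ge3,\ 0<\theta\le1,\ k^2\le\tau(a,\theta)\big\}.
\]
\end{theorem}
\begin{IEEEproof}
Fix a strategy, and let $h(\x)=\int\|\x-\gamma_2(\y)\|^2f_Z(\y-\x)\,d\y$ be the error of the second controller at the state $\x$. Then
\[
m\bar J^{(\gamma)}=\E\big[k^2\|\X_1-\X_0\|^2+h(\X_1)\big].
\]
By Fatou's lemma, $h:\mathbb R^m\to[0,\infty]$ is lower semicontinuous.

Let $\|\x-\x'\|=s$. For $A,B>0$ and any vector $\mathbf g$, we have $A\|\x-\mathbf g\|^2+B\|\x'-\mathbf g\|^2\ge s^2AB/(A+B)$. Combining this with~\eqref{eq:pair} and $\sech x\ge e^{-x^2/2}$ gives
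\begin{equation}\label{eq:two}
h(\x)+h(\x')\ge\frac{s^2}2\,\frac{e^{-s^2/8}}{\sqrt{1+s^2/4}}=2b(s^2/8).
\end{equation}

We now extract the packing. Put $d=\sqrt{8a}$ and fix a closed ball $K$. Successively choose $\cc_j$ to minimize $h$ over the points of $K$ at distance at least $d$ from $\cc_1,\dots,\cc_{j-1}$. These sets are compact, so the minima are attained. The process ends with a finite $d$-separated set $\C$.

Given $\x_1\in K$, let $j$ be the first index with $s:=\|\x_1-\cc_j\|<d$. The point $\x_1$ was a candidate at step $j$, so $h(\cc_j)\le h(\x_1)$. By~\eqref{eq:two}, $h(\x_1)\ge b(s^2/8)$.

If $s\le1$, then $b(s^2/8)\ge\frac{s^2}4e^{-1/8}(5/4)^{-1/2}\ge s^2/6$. For every $\x_0$, the Cauchy--Schwarz inequality now gives
\[
k^2\|\x_1-\x_0\|^2+h(\x_1)\ge\frac{k^2}{1+6k^2}\big(\|\x_1-\x_0\|+s\big)^2\ge\frac{k^2}{1+6k^2}\dist(\x_0,\C)^2 .
\]
Suppose instead that $1<s<d$. The function $b$ is log-concave and $b(3)<0.12<b(1/8)$. So its minimum on $[1/8,a]$ is $b(a)$, and $h(\x_1)\ge b(a)\ge k^2\rho^2$. The two cases together give
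\[
m\bar J^{(\gamma)}\ge\frac{k^2}{1+6k^2}\Big(\E\min\{\rho^2,\dist(\X_0,\C)^2\}-\rho^2\Pr(\X_1\notin K)\Big).
\]
Take the infimum over $\C$, and then let $K$ grow, to obtain~\eqref{eq:pack}.

It remains to show that a packing cannot quantize a Gaussian vector too well. Part (b) below is for use in Section~\ref{sec:cheap}.
\begin{lemma}\label{lem:geo}
Let $\C$ be $\sqrt{8a}$-separated, with $a>0$. Then
\begin{enumerate}
\item[(a)] $\frac1m\E\min\{4a\theta,\dist(\X_0,\C)^2\}\ge G_m(a,\theta,\sigma_0^2)$ for $0<\theta\le1$;
\item[(b)] $\frac1m\E\dist(\X_0,\C)^2\ge\sigma_0^2\big(1-\frac{(m+2)\sigma_0^2}{2a}\big)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:geo}.\end{IEEEproof}
For $\rho^2=4a\theta$, the condition $k^2\rho^2\le b(a)$ reads $k^2\le\tau(a,\theta)$. So~\eqref{eq:pack} and part (a) give $\Jm\ge J_B$.
\end{IEEEproof}

\section{Linear and lattice-based strategies come within a factor of six of the optimal cost}\label{sec:ratio}
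\begin{theorem}[Factor-six optimality]\label{thm:main}
For all $m\ge1$ and $k,\sigma_0>0$,
\[
\max\{J_A,J_B\}\le\Jm\le\mu\max\{J_A,J_B\}
\]
with $\mu=6$, and the upper bound is met by a linear strategy or a lattice strategy. There is an absolute constant $m_0$ such that the same holds with $\mu=3.2$ for all $m\ge m_0$ and $k,\sigma_0>0$.
\end{theorem}
\begin{IEEEproof}
The lower bound is given by Theorems~\ref{thm:A} and~\ref{thm:pack}. Fix $m$ and $\mu$, and put $u=\mu-1$. Say that $k$ is \emph{covered} if, for every $\sigma_0$, a linear or lattice strategy costs at most $\mu\max\{J_A,J_B\}$.

We use two linear strategies. Zero input followed by linear estimation costs $\sigma_0^2/(1+\sigma_0^2)=(1+k^{-2})J_A$. So every $k$ with $k^2\ge1/u$ is covered. The shrinking strategy $\X_1=\frac{k^2}{1+k^2}\X_0$, $\widehat\X_1=0$ costs $k^2\sigma_0^2/(1+k^2)=(1+\sigma_0^2)J_A$. So we may always assume that $\sigma_0^2>u$.

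\begin{lemma}\label{lem:cover}
Let $(P,S,a)$ be achievable, and put $\phi(k^2)=(1+k^2)(P+S/k^2)$.
\begin{enumerate}
\item[(a)] If $\phi\le u$ at both ends of an interval, then every $k$ with $k^2$ in that interval is covered.
\item[(b)] Suppose that $a\ge3$, $0<\theta\le1$ and
\begin{equation}\label{eq:cond}
k_1^2\le\tau(a,\theta),\qquad\phi(k_1^2)\le u,\qquad G_m(a,\theta,u)\ge\frac u\mu(1+6k_1^2).
\end{equation}
Then every $k\le k_1$ is covered.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) The function $\phi$ is convex, so $\phi\le u$ on the whole interval. By~\eqref{eq:ach} with $t=1$, a lattice strategy costs at most
\[
\frac{k^2u}{1+k^2}=u(1+\sigma_0^{-2})J_A\le\mu J_A .
\]

(b) Choose $t\ge1$ with $k^2=k_1^2\,t^{-1/2}e^{-(t-1)a}$. Then~\eqref{eq:ach} equals $k^2t(P+S/k_1^2)\le k^2tu$. Let $t'=\min\{t,\sigma_0^2/u\}\ge1$. The better of this lattice strategy and the shrinking strategy costs at most $k^2t'u$. On the other hand,
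\[
\tau(t'a,\theta)\ge(t')^{-1/2}e^{-(t'-1)a}\,\tau(a,\theta)\ge k^2,
\]
so the pair $(t'a,\theta)$ is allowed in $J_B$. Since $G_m$ is nondecreasing in its last argument,
\[
J_B\ge\frac{k^2\,G_m(t'a,\theta,t'u)}{1+6k^2}=\frac{k^2t'\,G_m(a,\theta,u)}{1+6k^2}\ge\frac{k^2t'u}\mu .
\]
\end{IEEEproof}

In Cases 1--3, $\mu=6$ and $u=5$.

\emph{Case 1}: $k^2\ge0.025$.

Zero input covers $k^2\ge0.2$. The triple of Theorem~\ref{thm:up}(i) has $\phi(0.2)<4.93$ and $\phi(0.025)<4.99$, so it covers the rest.

\emph{Case 2}: $k^2<0.025$ and $m\le16$.

Use the parameters in Table~\ref{tab}. The first column comes from Theorem~\ref{thm:up}(i). The others come from Theorem~\ref{thm:up}(ii), applied with $a=9$, $12$ and $13.3$ respectively. In each of those ranges, $P$ is largest at the smallest $m$ and $S$ is largest at the largest $m$. In every column, $a$ is then decreased to the tabulated value.

\begin{table}[ht]
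\caption{Parameters satisfying~\eqref{eq:cond} with $\mu=6$.}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
range of $m$ & 1--2 & 3--5 & 6--10 & 11--16\\\hline
$P$ & 4 & 4.5 & 4.58 & 4.64\\
$S$ & 0.0216 & 0.0056 & 0.00069 & 0.00033\\
$a$ & 3 & 3.2 & 4.5 & 5.3\\
$\theta$ & 0.35 & 0.5 & 0.6 & 0.72\\
$k_1^2$ & 0.025 & 0.014 & 0.002 & 0.001\\\hline
$\tau(a,\theta)\ge$ & 0.0268 & 0.0149 & 0.0029 & 0.00101\\
$\phi(k_1^2)\le$ & 4.986 & 4.969 & 4.935 & 4.975\\
$G_m(a,\theta,5)\ge$ & 0.977 & 0.957 & 0.939 & 0.843\\
$\frac56(1+6k_1^2)\le$ & 0.959 & 0.904 & 0.844 & 0.839\\\hline
\end{tabular}
\end{table}

To check the row for $G_m$ on a range $m_1\le m\le m_2$, note that
\[
mG_m(a,\theta,5)\ge4a\Big(\theta-\theta^{m/2+1}\exp\frac{2m_2a(1-\theta)}{5(m_2+4)}\Big).
\]
The right side is concave in $m$. It therefore exceeds a given multiple of $m$ on the whole range if it does so at $m_1$ and $m_2$. After division by $m$, its values at $(m_1,m_2)$ in the four columns are at least
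\[
(0.977,\,1.146),\quad(1.057,\,0.957),\quad(1.149,\,0.939),\quad(1.021,\,0.843).
\]
Thus~\eqref{eq:cond} holds, and every $k\le k_1$ is covered. In the last three columns, $\phi(0.025)\le1.025\,(4.64+0.224)<5$. Lemma~\ref{lem:cover}(a) then covers $k_1^2\le k^2\le0.025$.

\emph{Case 3}: $k^2<0.025$ and $m\ge17$.

Apply Theorem~\ref{thm:up}(iii) with $\alpha=4.4$ and $a=m/3$. Here $p=1-\frac12(20/33)^{m/2}\ge0.992$ and $\frac{2\pi/m}{\sin(2\pi/m)}\le1.024$. So we may take $P=4.55$ and $S=2.24e^{-0.547m}$. Let $\theta=0.72$ and $k_1^2=\tau(a,\theta)\le0.0007$. Then
\[
S/k_1^2\le3.23\sqrt{1+2m/3}\;e^{-0.213m}\le0.31 ,
\]
since the middle expression decreases for $m\ge17$. Hence $\phi(k_1^2)$ and $\phi(0.025)$ are both at most $1.025\times4.86<5$. Finally, $\frac12\ln\theta+\frac2{15}(1-\theta)<-0.126$, so
\[
G_m(a,\theta,5)\ge0.96\,(1-e^{-0.126m})\ge0.847>\tfrac56(1+6k_1^2).
\]
Both parts of Lemma~\ref{lem:cover} apply. This completes the proof for $\mu=6$.

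\emph{Case 4}: $\mu=3.2$, $u=2.2$ and $m\to\infty$.

Zero input covers $k^2\ge1/2.2$. Theorem~\ref{thm:up}(iii) with $\alpha=1.5>4/e$ and $a=1$ gives $P\to1.5$ and $S\to0$. Since $1.5\,(1+1/2.2)<2.2$, this covers $0.02\le k^2\le1/2.2$ for large $m$.

Next take $\alpha=2.15$, $a=0.18m$, $\theta=0.98$ and $k_1^2=\tau(a,\theta)$. Then $P\to2.15$ and $S=O(e^{-0.189m})$, so $S/k_1^2\to0$. It follows that $\phi(k_1^2)\to2.15$ and $\phi(0.02)\to2.193$. Because $\frac12\ln\theta+0.36(1-\theta)/2.2<0$, we also have $G_m(a,\theta,2.2)\to0.7056>2.2/3.2$. So Lemma~\ref{lem:cover} covers all $k^2\le0.02$ for large $m$. Only finitely many limits in $m$ were used, and none involves $\sigma_0$ or a variable $k$. Hence $m_0$ is absolute.
\end{IEEEproof}

\section{Quantization is asymptotically optimal when control is cheap}\label{sec:cheap}
For small $k$, the loss in Theorem~\ref{thm:main} comes from estimating the geometric quantity in~\eqref{eq:pack}. If that quantity is retained, the bounds meet. Define
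\[
Q_m(\sigma_0,d)=\inf\Big\{\frac1m\E\dist(\X_0,\C)^2:\ \C\text{ is $d$-separated}\Big\}.
\]
\begin{theorem}\label{thm:cheap}
Let $L=\ln(1/k^2)\ge m+6$. For every $\sigma_0>0$,
\[
1-\frac{3\ln L}L\;\le\;\frac{\Jm}{k^2\,Q_m(\sigma_0,\sqrt{8L})}\;\le\;1+\frac{m+2+2\ln L}L,
\]
and the upper bound is met by a quantization strategy.
\end{theorem}
\begin{IEEEproof}
The function $Q_m$ is nondecreasing in $\sigma_0$. Indeed, increasing $\sigma_0$ adds an independent Gaussian vector to $\X_0$, and conditioning on that vector only translates $\C$. Scaling then gives
\begin{equation}\label{eq:scale}
Q_m(\sigma_0,td)=t^2Q_m(\sigma_0/t,d)\le t^2Q_m(\sigma_0,d)\qquad(t\ge1).
\end{equation}
Write $Q=Q_m(\sigma_0,\sqrt{8L})$, and note that $L\ge7$.

For the lower bound, take $a=L-2\ln L\ge3$ and $\rho^2=8a$. The condition $k^2\rho^2\le b(a)$ reads $4\sqrt{1+2a}\le L^2$, which holds. Any $\rho$-separated $\C$ extends to a maximal $\rho$-separated set $\C'$, and $\dist(\cdot,\C')\le\min\{\rho,\dist(\cdot,\C)\}$. So~\eqref{eq:pack} and~\eqref{eq:scale} give
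\[
\Jm\ge\frac{k^2Q_m(\sigma_0,\sqrt{8a})}{1+6k^2}\ge k^2Q\,\frac{a/L}{1+6e^{-L}}\ge k^2Q\Big(1-\frac{3\ln L}L\Big).
\]

For the upper bound, suppose first that $\sigma_0\le1$. Lemma~\ref{lem:geo}(b) gives $Q\ge\sigma_0^2(1-\frac{m+2}{2L})$, where $\frac{m+2}{2L}\le\frac12$. The codebook $\{0\}$ therefore costs $k^2\sigma_0^2\le k^2Q(1+\frac{m+2}L)$.

If $\sigma_0>1$, then $Q\ge Q_m(1,\sqrt{8L})\ge1/2$. Take $a=L+m/2+1+2\ln L\le2.1L$. By~\eqref{eq:scale}, some $\sqrt{8a}$-separated codebook has first-stage cost at most $k^2Q(a+m/2)/L$. By Lemma~\ref{lem:mmse}, its second-stage cost is at most
\[
\frac{\sqrt{\pi a}}{2}\,\frac{k^2}{L^2}\le\frac{k^2}{2L}\le\frac{k^2Q}L .
\]
Adding the two costs finishes the proof.
\end{IEEEproof}

For large initial variance the answer reduces to one constant per dimension. Let $q_m=\lim_{\sigma_0\to\infty}Q_m(\sigma_0,1)$, and let $\Delta_m$ be the largest density of a packing of equal balls in $\mathbb R^m$.
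\begin{corollary}\label{cor}
Fix $m$. If $k\to0$ and $\sigma_0^2/\ln(1/k)\to\infty$, then $\Jm\sim16\,q_m\,k^2\ln(1/k)$. For every $1$-separated lattice $\Lambda$,
\begin{equation}\label{eq:q}
\frac{\Delta_m^{-2/m}}{4(m+2)}\le q_m\le\min\Big\{\frac1m,\,P(\Lambda)\Big\}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
The asymptotic formula follows from Theorem~\ref{thm:cheap} and the equality in~\eqref{eq:scale}. The upper bounds on $q_m$ come from a maximal $1$-separated set and from the best translate of $\Lambda$.

For the lower bound, let $n(T)$ be the largest size of a $1$-separated subset of a ball of radius $T$, so that $n(T)/(2T)^m\to\Delta_m$. A uniform point of such a ball is within distance $s$ of a $1$-separated set with probability at most $n(T+s)(s/T)^m$. This bound tends to $\Delta_m(2s)^m$ and does not depend on the set. The law of $\X_0$ is a mixture of uniform laws on balls, whose radii tend to infinity in probability as $\sigma_0\to\infty$. By Fatou's lemma,
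\[
mq_m\ge\int_0^\infty2s\big(1-\Delta_m(2s)^m\big)^+ds=\frac{m\,\Delta_m^{-2/m}}{4(m+2)} .
\]
\end{IEEEproof}

\section{Discussion and conclusions}\label{sec:disc}
In the regime of Corollary~\ref{cor}, the proof of Theorem~\ref{thm:cheap} shows that a suitably dilated and translated $1$-separated lattice $\Lambda$ is asymptotically within a factor $P(\Lambda)/q_m$ of optimal. For $m=1$ the two sides of~\eqref{eq:q} agree. Uniform quantization is then asymptotically optimal, with cost $\frac43k^2\ln(1/k)$ to first order. For $m=2,3,8$, the densities $\Delta_m$ are $\pi/\sqrt{12}$, $\pi/\sqrt{18}$ and $\pi^4/384$~\cite{CS,H,V}. The hexagonal, $D_3$ and $E_8$ lattices, scaled to minimum distance $1$, have $P(\Lambda)=5/72$, $1/16$ and $929/25920$~\cite[Ch.~21]{CS}. In this regime they are therefore within factors of $1.008$, $1.024$ and $1.018$ of optimal.

In the same regime with $m$ fixed and large, any maximal separated set, suitably dilated, is asymptotically within a factor of $1.75$. This follows from~\eqref{eq:q} and the Kabatiansky--Levenshtein bound $\Delta_m\le2^{-(0.599+o(1))m}$~\cite{KL}. Doing substantially better would have geometric consequences. If some strategies improved the constant $1/m$ to $(1-\delta)/m$, then~\eqref{eq:q} would give
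\[
\Delta_m\ge e^{-1}(1-\delta)^{-m/2}\,2^{-m}.
\]
For fixed $\delta>0$ and infinitely many $m$, this is an exponential improvement on Minkowski's bound $\Delta_m\ge2^{-m}$. To our knowledge only polynomial improvements are available; see~\cite{K,AGZ}.

We do not claim that $6$ or $3.2$ is the best possible factor. Our upper bounds make no use of dirty-paper coding~\cite{GS,GWS}, and our lower bounds make no use of the change of noise distribution in~\cite{GPS}. Both may help at moderate $k$. Determining $q_m$ for general $m$ is also left open.

\appendices
\section{Proof of Lemma~\ref{lem:mmse}}\label{app:mmse}
Put $A_\cc(\y)=p_\cc f_Z(\y-\cc)$, omitting points with $p_\cc=0$, and write $s=\|\cc-\cc'\|$. A variance is half the mean squared distance between two independent samples. Applying this to the law of $\X_1$ given $\Y$,
\[
m\bar J_2^{(\gamma)}=\frac12\sum_{\cc\ne\cc'}s^2\int\frac{A_\cc A_{\cc'}}{\sum_{\cc''}A_{\cc''}}\,d\y
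\le\frac12\sum_{\cc\ne\cc'}s^2\int\frac{A_\cc A_{\cc'}}{A_\cc+A_{\cc'}}\,d\y .
\]
The density of $N$ is at most $1/\sqrt{2\pi}$, and $\int\sech=\pi$. So the expectation in~\eqref{eq:pair} is at most $\sqrt{2\pi}/s$. This proves~\eqref{eq:union}.

The second assertion uses a positive definite function, as in the linear programming bounds for packings~\cite{CE}. Let $d^2=8a$ and $v=d^2/(m+2)\ge4$. The function $F(\x)=(mv-\|\x\|^2)e^{-\|\x\|^2/2v}$ is $-v^2$ times the Laplacian of a Gaussian, so its Fourier transform is nonnegative. Hence $\sum_{\cc,\cc'}\sqrt{p_\cc p_{\cc'}}F(\cc-\cc')\ge0$ over any finite part of the codebook. The off-diagonal terms are all negative, so passing to the limit gives
\[
\sum_{\cc\ne\cc'}\sqrt{p_\cc p_{\cc'}}\,(s^2-mv)e^{-s^2/2v}\le mv .
\]
Since $v\ge4$, the ratio of $se^{-s^2/8}$ to $(s^2-mv)e^{-s^2/2v}$ decreases on $s\ge d$. At $s=d$ it equals $\frac d{2v}e^{m/2+1-a}$. Substituting in~\eqref{eq:union},
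\[
\bar J_2^{(\gamma)}\le\sqrt{\pi/8}\;\frac d2\,e^{m/2+1-a}=\tfrac12\sqrt{\pi a}\,e^{m/2+1-a}.
\]

\section{Proof of Lemma~\ref{lem:geo}}\label{app:geo}
Let $d^2=8a$ and $g(s)=(\rho^2-s^2)^+$. Suppose that $f$ is positive on $[0,R)$ and zero beyond, where $R\ge\rho$. Suppose also that $g/f$ is nonincreasing on $[0,R)$, and that
\begin{equation}\label{eq:sum}
\sum_{\cc\in\C}f(\|\x-\cc\|)\le1\quad\text{for all }\x .
\end{equation}
We claim that
\begin{equation}\label{eq:assoc}
\E\min\{\rho^2,\dist(\X_0,\C)^2\}\ge\rho^2-\frac{\E g(\|\X_0\|)}{\E f(\|\X_0\|)} .
\end{equation}
Let $\nu$ be the law of $\|\X_0\|$. The law of $\|\X_0-\cc\|$ has density
\[
w_\cc(s)=e^{-\|\cc\|^2/2\sigma_0^2}\;\E\cosh\big(s\langle\cc,\mathbf U\rangle/\sigma_0^2\big)
\]
with respect to $\nu$, where $\mathbf U$ is uniform on the unit sphere. This density is nondecreasing in $s$. Apply Chebyshev's inequality for oppositely monotone functions to $g/f$ and $w_\cc$, under the probability measure proportional to $f\,d\nu$. It gives
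\[
\E g(\|\X_0-\cc\|)\le\frac{\E g(\|\X_0\|)}{\E f(\|\X_0\|)}\;\E f(\|\X_0-\cc\|).
\]
Sum over $\cc$ and use~\eqref{eq:sum}. Since $\min\{\rho^2,\dist(\x,\C)^2\}\ge\rho^2-\sum_\cc g(\|\x-\cc\|)$, this proves~\eqref{eq:assoc}.

(a) Take Blichfeldt's function $f(s)=(1-s^2/R^2)^+$, with $R^2=d^2/2=4a$, and let $\rho^2=\theta R^2$. Then $g/f$ is nonincreasing on $[0,R)$. If $\cc_1,\dots,\cc_n$ are the points of $\C$ within distance $R$ of $\x$, then
\[
n(n-1)d^2\le\sum_{i,j}\|\cc_i-\cc_j\|^2\le2n\sum_i\|\cc_i-\x\|^2 .
\]
So $\sum_i\|\cc_i-\x\|^2\ge(n-1)R^2$, which is~\eqref{eq:sum}.

In polar coordinates, $\E(r^2-\|\X_0\|^2)^+=C\,r^{m+2}\,\E e^{-r^2\beta/2\sigma_0^2}$. Here $C$ does not depend on $r$, and $\beta$ has the $\mathrm{Beta}(m/2,2)$ law, with mean $m/(m+4)$. By Chebyshev's inequality for two decreasing functions, followed by Jensen's inequality,
\[
\E e^{-R^2\beta/2\sigma_0^2}\ge\E e^{-\rho^2\beta/2\sigma_0^2}\cdot\exp\Big(-\frac{R^2-\rho^2}{2\sigma_0^2}\cdot\frac m{m+4}\Big).
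\]
Therefore
\[
\frac{\E g(\|\X_0\|)}{\E f(\|\X_0\|)}\le4a\,\theta^{m/2+1}\exp\frac{2ma(1-\theta)}{(m+4)\sigma_0^2},
\]
and~\eqref{eq:assoc} gives (a).

(b) Take $\rho=R=d/2$, and let $f$ be the indicator of $[0,R)$. Then~\eqref{eq:sum} holds because the open balls of radius $d/2$ about points of $\C$ are disjoint. The right side of~\eqref{eq:assoc} equals $\E\big[\|\X_0\|^2\,\big|\,\|\X_0\|<R\big]$, which is at least
\[
\E\big[\|\X_0\|^2\,\mathbf 1\{\|\X_0\|<R\}\big]\ge m\sigma_0^2-\frac{\E\|\X_0\|^4}{R^2}=m\sigma_0^2-\frac{m(m+2)\sigma_0^4}{2a}.
\]
Dividing by $m$ gives (b).

\begin{thebibliography}{99}
\bibitem{W} H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol.~6, pp.~131--147, 1968.
\bibitem{MS} S.~Mitter and A.~Sahai, ``Information and control: Witsenhausen revisited,'' in \emph{Learning, Control and Hybrid Systems}. Springer, 1999, pp.~281--293.
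\bibitem{WV} Y.~Wu and S.~Verd\'u, ``Witsenhausen's counterexample: A view from optimal transport theory,'' in \emph{Proc. IEEE CDC-ECC}, 2011, pp.~5732--5737.
\bibitem{LL} Y.~Lu and T.~Li, ``Linear optimality in the Witsenhausen's counterexample,'' arXiv:2610.25853, 2026.
\bibitem{QSDL} T.~Quartz, I.~O. Shevchenko, H.~De~Sterck and J.~Liu, ``Optimal transport, signaling structure and global bounds for Witsenhausen's counterexample,'' arXiv:2612.29310, 2026.
\bibitem{GS} P.~Grover and A.~Sahai, ``Witsenhausen's counterexample as assisted interference suppression,'' \emph{Int. J. Systems, Control and Communications}, vol.~2, 2010.
\bibitem{GWS} P.~Grover, A.~B. Wagner and A.~Sahai, ``Information embedding and the triple role of control,'' arXiv:1306.5018, 2013.
\bibitem{GPS} P.~Grover, S.~Y. Park and A.~Sahai, ``The finite-dimensional Witsenhausen counterexample,'' arXiv:1003.0514, 2010. Journal version: \emph{IEEE Trans. Automat. Control}, vol.~58, pp.~2189--2204, 2013.
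\bibitem{AJ} A.~Ajorlou and A.~Jadbabaie, ``Local optimality of almost piecewise-linear quantizers for Witsenhausen's problem,'' arXiv:1604.03806, 2016.
\bibitem{B} H.~F. Blichfeldt, ``The minimum value of quadratic forms, and the closest packing of spheres,'' \emph{Math. Ann.}, vol.~101, pp.~605--608, 1929.
\bibitem{O} O.~Ordentlich, ``The Voronoi spherical CDF for lattices and linear codes: New bounds for quantization and coding,'' arXiv:2506.19791, 2025.
\bibitem{P} G.~Poltyrev, ``On coding without restrictions for the AWGN channel,'' \emph{IEEE Trans. Inform. Theory}, vol.~40, pp.~409--417, 1994.
\bibitem{CS} J.~H. Conway and N.~J.~A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd~ed. Springer, 1999.
\bibitem{S} C.~L. Siegel, ``A mean value theorem in geometry of numbers,'' \emph{Ann. of Math.}, vol.~46, pp.~340--347, 1945.
\bibitem{H} T.~C. Hales, ``A proof of the Kepler conjecture,'' \emph{Ann. of Math.}, vol.~162, pp.~1065--1185, 2005.
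\bibitem{V} M.~Viazovska, ``The sphere packing problem in dimension 8,'' \emph{Ann. of Math.}, vol.~185, pp.~991--1015, 2017.
\bibitem{KL} G.~A. Kabatiansky and V.~I. Levenshtein, ``Bounds for packings on a sphere and in space,'' \emph{Problems Inform. Transmission}, vol.~14, pp.~1--17, 1978.
\bibitem{K} B.~Klartag, ``Lattice packing of spheres in high dimensions using a stochastically evolving ellipsoid,'' arXiv:2504.05042, 2025.
\bibitem{AGZ} E.~B. Abuya, N.~Gargava and Y.~Zhao, ``Stochastically evolving ellipsoids with symmetries,'' arXiv:2606.05105, 2026.
\bibitem{CE} H.~Cohn and N.~Elkies, ``New upper bounds on sphere packings I,'' \emph{Ann. of Math.}, vol.~157, pp.~689--714, 2003.
\end{thebibliography}
\end{document}
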